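# Robust Misspecification against Many Competing Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper asks when a misspecified model survives comparison with many alternatives. An agent with finitely many actions switches between finite-parameter models whenever a Bayes factor exceeds $\alpha>1$. Ba (2022) shows that a model can persist against any $K$ competitors if and only if it has a p-absorbing self-confirming equilibrium, provided that $\alpha>K$. When competitors come from exponential families containing the truth, I replace $K$ in this proviso by an overfitting index that does not depend on $K$. With $M$ outcomes and no ties in true expected payoffs, $\alpha>e^{M/e}$ suffices against arbitrary competitors. With normal outcomes and competitors that are normal with the true variance, every $\alpha>1$ suffices. As in Ba's theorem, the initial prior may depend on $K$. With finite outcomes and no payoff ties, I also find the critical value of $\alpha$, when ties in fit go to competitors.

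**Keywords:** misspecified learning, competing models, Bayes factor, self-confirming equilibrium, overfitting

# 1 Introduction

People who doubt their model of the world seldom have just one alternative in mind. A forecaster tries many specifications, and a voter hears many accounts of the same events. Each alternative has some chance of fitting the data well by luck. One might therefore expect that no model lasts once enough alternatives are on the table.

Ba (2022) provides a framework for this question. An agent acts on one model, and changes it when the likelihood of a competitor exceeds that of her current model by a factor $\alpha>1$. A model is globally robust if, under some prior, it has a positive chance of being adopted forever whatever competitor it faces. Ba's main theorem says that this holds exactly when the model has a p-absorbing self-confirming equilibrium. Her Theorem 6 extends the equivalence to $K$ competitors when $\alpha>K$, and her Example 4 shows that this condition cannot simply be dropped.

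Must the agent's reluctance to switch then grow with the number of alternatives? I show that it need not, if the alternatives are drawn from a fixed exponential family at each action and the *overfitting index* of that family is finite. The index is the smallest bound on the maximized likelihood ratio that a lucky sample can respect at all sample sizes. Theorem 1 proves Ba's equivalence for every $K$ once $\alpha$ exceeds a constant built from these indices. The initial model need not belong to the family, and its prior may depend on $K$.

Two cases are explicit. With $M$ outcomes, every competitor belongs to a single exponential family, and the index is at most $e^{M/e}$. For example, suppose outcomes are binary, $\alpha=3$, and no two actions have the same true expected payoff. Ba's condition covers two competitors, while Theorem 1 covers any number. With normal outcomes and competitors that are normal with the true variance, the index is one and no condition on $\alpha$ remains.

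The condition $\alpha>K$ comes from adding up $K$ probabilities of a switch, each at most $1/\alpha$. But in an exponential family the competitors all benefit from the same thing, namely a sample mean far from its expectation. I use this to show that the probabilities of surviving them behave as if they multiplied. Under the sufficient condition of Theorem 1, the guaranteed probability of persistence is at least $e^{-CK}$. It does decay exponentially if the initial model is itself in the family (Theorem 2).

The remaining results mark the limits of the main theorem. The last two use the convention that ties in fit go to competitors.

- With finite outcomes, Ba's characterization of unconstrained local robustness holds for all $K$ and all $\alpha>1$ (Theorem 3).
- With atomless outcomes and unrestricted competitors, no model withstands sufficiently many of them (Proposition 3).
- With finite outcomes, Theorem 4 characterizes persistence against all finite sets of competitors, at any given prior and threshold, for identifiable models without indifference. It yields the critical threshold for Ba's equivalence when true expected payoffs are distinct (Corollary 3).

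Section 2 sets up the framework and Section 3 defines the index. Section 4 contains the main results, Section 5 studies low thresholds, Section 6 gives an application, and Section 7 concludes. Proofs are in Appendices A and B.

## Related Literature

The closest work is Ba (2022), later published as Ba (2026). Theorem numbers refer to the March 2022 version. The framework, the equilibrium condition, the case $\alpha>K$, and the ideas behind Lemmas 2 and 3 are hers. To my knowledge, $\alpha>K$ is the weakest general condition previously available for several competitors. The published version also uses identifiability to study robustness at a given prior against one competitor, and I borrow that hypothesis in Theorem 4.

The equilibrium concepts go back to Fudenberg and Levine (1993) and Esponda and Pouzo (2016), and Fudenberg, Lanzani, and Strack (2021) study their stability. Cho and Kasa (2015) and Fudenberg and Lanzani (2023) select models by specification tests and by evolution. Jin (2026) studies selection among equally well-fitting explanations with a continuum of parameters, including under Ba's switching rule. In Schwartzstein and Sunderam (2021), a persuader overfits by proposing a model after seeing the data. Here the competitors are fixed in advance.

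The proofs use mixture martingales (Ville, 1939; Robbins, 1970) and Gaussian approximation by blocks (Berkes and Philipp, 1979). The idea that symmetric constraints on Gaussian variables are positively correlated is due to Šidák (1967) and was proved in full by Royen (2014). Those inequalities do not directly cover adaptively chosen actions, so I construct a barrier function instead. The maximized likelihood is the benchmark of universal coding (Shtarkov, 1987). The greedy construction in Proposition 1 is known from distribution quantization (Böcherer and Geiger, 2016).

# 2 Framework

## 2.1 Objective Environment

In periods $t=0,1,\dots$, the agent picks $a_t$ from a finite set $\mathcal A$ and sees an outcome $y_t$ in a Borel subset $\mathcal Y$ of a Euclidean space. Under action $a$, the outcome has law $Q^*(\cdot|a)$, with positive density $q^*(\cdot|a)$ relative to a measure $\nu$. The payoff $u(a,y)$ has a finite true expectation $\bar u(a)$, and the discount factor is $\delta\in[0,1)$. When $\mathcal Y$ is finite, I write $M=|\mathcal Y|$ and assume $M\ge2$.

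It is convenient to draw outcomes in advance. Let $y_{a,n}\sim Q^*(\cdot|a)$ be independent across $a$ and $n\geq1$. The agent sees $y_{a,n}$ the $n$-th time she plays $a$. Let $n_a(t)$ count the plays of $a$ before period $t$. An *action rule* is a measurable map from past histories to actions.

## 2.2 Subjective Models

A *prediction* is a profile $q=(q(\cdot|a))_{a\in\mathcal A}$ of positive densities under which payoffs are integrable. A *model* $\theta$ has a finite parameter set $\Omega^\theta$ and a prediction $q^\theta(\cdot|\cdot,\omega)$ for each parameter. The set of all models is $\Theta$. I do not need Ba's moment condition on log-likelihoods. Given a full-support prior $\pi_0^\theta$, define

$$L_t(q)=\prod_{\tau<t}\frac{q(y_\tau|a_\tau)}{q^*(y_\tau|a_\tau)},\qquad L_t^\omega=L_t\big(q^\theta(\cdot|\cdot,\omega)\big),\qquad L_t^\theta=\sum_{\omega}\pi_0^\theta(\omega)L_t^\omega .$$

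Under any action rule these are nonnegative martingales starting at one. The posterior is $\pi_t^\theta(\omega)=\pi_0^\theta(\omega)L^\omega_t/L^\theta_t$.

**Definition 1.** For each action $a$, let $X_a:\mathcal Y\to\mathbb R^{d_a}$, $d_a\geq 1$, have mean zero and identity covariance under $Q^*(\cdot|a)$. Let $H_a\subseteq\mathbb R^{d_a}$ contain a neighborhood of zero. Suppose that for each $h\in H_a$, the quantity $\psi_a(h)=\ln\mathbb E e^{h\cdot X_a}$ is finite and $u(a,\cdot)$ is integrable under

$$f_{a,h}(y)=q^*(y|a)\,e^{h\cdot X_a(y)-\psi_a(h)}.$$

The associated *exponential class* $\mathcal C$ consists of all models whose predicted densities at each action $a$ lie in $\{f_{a,h}:h\in H_a\}$.

A model in $\mathcal C$ may have any finite number of parameters, and may link its predictions across actions in any way. If $\mathcal Y$ is finite, $\Theta$ is itself an exponential class: standardize the indicators of $M-1$ outcomes and take $H_a=\mathbb R^{M-1}$.

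## 2.3 The Switcher's Problem

The agent has an initial model $\theta$ and finitely many competitors. Each model comes with a full-support prior and an *optimal policy*. This is a Borel map from beliefs to actions that maximizes discounted payoffs on the assumption that the model is kept forever.

She starts with $m_0=\theta$. In period $t\ge1$, if some model $\theta'$ has $L_t^{\theta'}>\alpha L_t^{m_{t-1}}$, she switches to a model with the highest likelihood. Otherwise $m_t=m_{t-1}$. She then applies the policy of $m_t$ to its posterior. A *dogmatic modeler* uses $\theta$ in every period.

If several models share the highest likelihood when a switch is triggered, a competitor is chosen. As in Ba's paper, a competitor may duplicate $\theta$. The tie-breaking convention is used only in negative results, to prevent a return to $\theta$. Under any other convention, those results hold with "persists" read as "never switches, with positive probability."

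## 2.4 Persistence of Models

Model $\theta$ *persists* against a set of competitors if, with positive probability, $m_t=\theta$ for all large $t$.

**Definition 2.** Model $\theta$ is *$K$-robust within* $\mathcal C\subseteq\Theta$ if it has a full-support prior and an optimal policy under which it persists against every set of at most $K$ competitors from $\mathcal C$, whatever their priors and optimal policies. When $\mathcal C=\Theta$, I say that $\theta$ is *$K$-robust*.

Ba's global robustness is 1-robustness. Let $V_K(\theta)$ be the supremum, over priors and optimal policies for $\theta$, of the infimum of $\mathbb P(m_t\to\theta)$ over such sets of competitors.

# 3 Self-Confirming Equilibria and Overfitting

For $B\subseteq\mathcal A$, let $\Omega^\theta_B$ be the set of parameters that predict $Q^*(\cdot|a)$ at every $a\in B$. A strategy $\sigma\in\Delta\mathcal A$ is a *self-confirming equilibrium* (SCE) if some belief on $\Omega^\theta_{\operatorname{supp}\sigma}$ makes all actions in $\operatorname{supp}\sigma$ myopically optimal. It is *p-absorbing* if, for some full-support prior and optimal policy, a dogmatic modeler has a positive probability of eventually playing only in $\operatorname{supp}\sigma$.

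Fix an exponential class, and put

$$S_{a,n}=\sum_{i\le n}X_a(y_{a,i}),\qquad \ell_{a,n}(h)=e^{h\cdot S_{a,n}-n\psi_a(h)},\qquad \Lambda_{a,n}=\sup_{h\in H_a}\ell_{a,n}(h).$$

Thus $\Lambda_{a,n}\geq1$ is the best fit to the first $n$ outcomes of $a$, chosen with hindsight and measured relative to the truth.

**Definition 3.** The *overfitting index* of action $a$ is

$$\kappa(a)=\inf\Big\{b:\ \mathbb P\big(\max_{n\le T}\Lambda_{a,n}\le b\big)>0\text{ for every }T\Big\}\in[1,\infty].$$

For a set of actions, $\kappa(B)=\prod_{a\in B}\kappa(a)$. Let $\bar\kappa$ be the largest value of $\kappa(B)$ over sets $B$ on which $\bar u$ is constant.

The actions in the support of an SCE are all optimal and all correctly predicted. They therefore share one value of $\bar u$, so $\kappa(\operatorname{supp}\sigma)\le\bar\kappa$. If true expected payoffs are distinct, then $\bar\kappa=\max_a\kappa(a)$.

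**Proposition 1.** *(i) If $\mathcal Y$ is finite and $\mathcal C=\Theta$, then*

$$\kappa(a)=\sup_{n\ge1}\ \min_{\substack{N\in\mathbb Z_+^{\mathcal Y}\\ \sum_yN_y=n}}\ \prod_y\Big(\frac{N_y}{n\,q^*(y|a)}\Big)^{N_y}\ \le\ e^{M/e}.$$

*If $Q^*(\cdot|a)$ is uniform, then $\kappa(a)\ge e^{M/e-e/(4M)}$. For a fair coin, $\kappa(a)=2$.*

*(ii) If $Q^*(\cdot|a)$ is nondegenerate normal and the $f_{a,h}$ are the normal densities with the same covariance, then $\kappa(a)=1$.*

# 4 Robustness

## 4.1 Global Robustness

**Theorem 1.** *Let $\mathcal C$ be an exponential class and let $\theta\in\Theta$.*

*(i) If $\theta$ has a p-absorbing SCE $\sigma$ with $\alpha>\kappa(\operatorname{supp}\sigma)$, then $\theta$ is $K$-robust within $\mathcal C$ for every $K$.*

*(ii) If $\alpha>\min\{K,\bar\kappa\}$, then $\theta$ is $K$-robust within $\mathcal C$ if and only if it has a p-absorbing SCE.*

Proposition 1 gives two immediate consequences.

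**Corollary 1.** *Suppose there are $M$ outcomes and no two actions have the same true expected payoff. If $\alpha>\min\{K,e^{M/e}\}$, a model is $K$-robust if and only if it has a p-absorbing SCE. If at most $r$ actions share any true expected payoff, the same holds with $e^{rM/e}$ in place of $e^{M/e}$.*

**Corollary 2.** *Suppose outcomes are nondegenerate normal under every action, and $\mathcal C$ is the class of normal models with the true covariances, under which payoffs are assumed integrable. For every $\alpha>1$ and every $K$, a model is $K$-robust within $\mathcal C$ if and only if it has a p-absorbing SCE.*

It is not enough to wait for a lucky sample. By the law of the iterated logarithm, $\Lambda_{a,n}$ is almost surely unbounded, so the event that *all* potential competitors stay behind forever has probability zero. Nor is it enough to show that each given set of competitors can be survived. The prior on $\theta$ is chosen first, and any prior may leave a small risk of exit from the equilibrium. We need a survival probability that is uniform over competitors. The next result supplies it.

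**Proposition 2.** *Let $\mathcal C$ be an exponential class, let $B\subseteq\mathcal A$ be nonempty, and let $\beta>\kappa(B)$. There is $C<\infty$ such that for every $K\geq 1$, all $\theta^1,\dots,\theta^K\in\mathcal C$ with any priors, and every action rule with values in $B$,*

$$\mathbb P\big(L_t^{\theta^k}\le\beta\text{ for all }t\text{ and }k\big)\ge e^{-CK}.$$

The proof has two phases. For the first $T$ observations of each action, I require that no parameter fit too well. This has probability at least $T^{-C}$. After that, only parameters near the truth matter, and their likelihoods are close to Gaussian exponential martingales. For each competitor I construct a function that is positive only while that competitor is behind, and that is a submartingale under any action rule. These functions all decrease as the Gaussian sums move away from zero. Their product is therefore a submartingale too, and its initial value is $e^{-CK}$.

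The exponential order cannot be improved.

**Theorem 2.** *Under the hypotheses of Theorem 1(i), there is $C<\infty$ with $V_K(\theta)\ge e^{-CK}$ for all $K\geq1$. If also $\theta\in\mathcal C$, there is $c>0$ with $V_K(\theta)\le e^{-cK}$ for all large $K$.*

## 4.2 Unconstrained Local Robustness

Let $\mathcal Y$ be finite. Measure the distance between two predictions by their largest total variation distance across actions. A competitor is an *$\epsilon$-neighbor* of $\theta$ if two conditions hold. The two sets of predictions are within Hausdorff distance $\epsilon$, and the two priors, viewed as distributions over predictions, are within Prokhorov distance $\epsilon$.

Model $\theta$ is *locally $K$-robust* if, for some $\epsilon>0$, full-support prior, and optimal policy, it persists against every set of at most $K$ $\epsilon$-neighbors. On a finite outcome space this is equivalent to Ba's unconstrained notion, which she characterizes for $\alpha>K$.

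**Theorem 3.** *Suppose $\mathcal Y$ is finite. For every $\alpha>1$ and every $K$, a model is locally $K$-robust if and only if it has a p-absorbing SCE.*

The reason is that the overfitting index tends to one as the family shrinks to the truth.

# 5 Low Switching Thresholds

Theorem 1 needs some restriction on outcomes or competitors. The following observation extends the construction in Ba's Example 4.

**Proposition 3.** *If every $Q^*(\cdot|a)$ is atomless and $K\ge\lfloor\alpha\rfloor+1+|\Omega^\theta|$, then $\theta$ is not $K$-robust.*

For the rest of this section, $\mathcal Y$ is finite and $\mathcal C=\Theta$. Call $\theta$ *regular* if distinct parameters predict distinct distributions at every action, and each $\omega$ has a unique myopically optimal action $a(\omega)$. Call $\omega$ *self-confirming* if it predicts $Q^*(\cdot|a(\omega))$ at $a(\omega)$. Write

$$\Lambda_t=\prod_a\Lambda_{a,n_a(t)}=\sup_qL_t(q).$$

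**Theorem 4.** *Suppose $\mathcal Y$ is finite and $\theta$ is regular. Fix $\alpha>1$, a full-support prior, and an optimal policy. Then $\theta$ persists against every finite set of competitors, whatever their priors and policies, if and only if there is one infinite history, with actions given by $\theta$'s policy, along which*

*(a) the posterior converges to a point mass on a self-confirming parameter, and*

*(b) $\Lambda_t\le\alpha L_t^\theta$ for every $t$.*

Here the prior does not depend on the number of competitors. The theorem also locates the point at which Ba's equivalence breaks down. Define

$$\mathcal A^\circ=\{a:\bar u(a)>\min_yu(b,y)\text{ for all }b\ne a\},\qquad \kappa^\circ=\max_{a\in\mathcal A^\circ}\kappa(a).$$

**Corollary 3.** *Suppose $\mathcal Y$ is finite and true expected payoffs are distinct. If $\alpha>\kappa^\circ$, then for every $K$ the $K$-robust models are exactly those with a p-absorbing SCE. If $\alpha<\kappa^\circ$, some model with a p-absorbing SCE fails to be $K$-robust for some $K$.*

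Together with Theorem 3, this shows that local and global robustness, which coincide when $\alpha>K$, can differ otherwise.

**Example 1.** There is one action, the outcome is a fair coin, and $\alpha=1.9$. The true model has $L^\theta_t=1$ and $\Lambda_1=2$, so some finite set of competitors defeats it. Now add a false parameter under which heads has probability $0.95$, and give it prior weight $0.1$. Along the history $HTHT\dots$, the posterior converges to the truth and $\Lambda_1/L_1^\theta=2/1.09<1.9$. For $t\ge2$, we have $\Lambda_t/L_t^\theta\le e^{1/3}/0.9<1.9$ (see Appendix B.1). The enlarged model thus persists against every finite set of competitors. The false parameter protects it by doing some of the early overfitting itself.

# 6 Application

Consider the overconfident worker in Ba's Example 2. Effort is $a\in\{0,1,2,3\}$, the payoff is $y-a^2/2$, and true output is $N(2(a+1),1)$. The worker's model predicts $N((a+3)\omega,1)$ with $\omega\in\{1,2,3\}$.

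At $\omega=1$, effort 1 is uniquely optimal and its output is correctly predicted. While he exerts this effort, the posterior odds against $\omega=1$ form a nonnegative martingale. If they start small, they stay small with positive probability, so the SCE is p-absorbing.

Suppose $K$ advisers each offer a theory with unit-variance normal output. Ba's theorem covers $K<\alpha$. By Corollary 2, for any $K$ and any $\alpha>1$, there is a prior at which his overconfidence persists whatever they propose. By Theorem 2, additional advisers can make this exponentially unlikely, but cannot rule it out.

# 7 Concluding Remarks

Within an exponential class with a finite index, the threshold needed for robustness is bounded independently of the number of competitors. Above that threshold, more competitors lower the probability of persistence but leave the set of robust models unchanged.

Three questions remain open. I do not know whether the product $\kappa(\operatorname{supp}\sigma)$ is the best constant for mixed equilibria, which require payoff ties. Corollary 3 does not cover $\alpha=\kappa^\circ$. Finally, Theorem 4 says when one prior works for all $K$ only for regular models with finite outcomes.

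# A Auxiliary Lemmas

Constants denoted $C$ may change from line to line. They never depend on $K$, the competitors, or the action rule. I drop the superscript on $\theta$'s beliefs, and let $I$ be the random set of actions played infinitely often.

Besides textbook results, I use two facts.

- **Ville (1939).** A nonnegative martingale starting at $x$ ever exceeds $\beta$ with probability at most $x/\beta$.
- **Bonis (2020, Theorem 1).** For i.i.d. vectors in $\mathbb R^d$ with mean zero, identity covariance, and finite fourth moments, the 2-Wasserstein distance between the law of $n^{-1/2}\sum_{i\le n}X_i$ and the standard normal law is at most $C/\sqrt n$. The constant depends only on the law of $X_1$.

## A.1 Learning and Persistence

**Lemma 1.** *(i) Under any action rule, almost surely, $L_t^\omega$ is eventually a positive constant for $\omega\in\Omega_I^\theta$ and tends to zero for all other $\omega$. Hence, if $\Omega^\theta_I\neq\emptyset$, the posterior converges to a belief on $\Omega^\theta_I$.*

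*(ii) The set of beliefs at which an action $a$ is optimal is closed. If $a$ is optimal at $\pi$ and all parameters in $\operatorname{supp}\pi$ agree at $a$, then $a$ is myopically optimal at $\pi$.*

*Proof.* (i) $L_t^\omega$ is a product of one factor for each action. The factor for $a$ is one if $\omega$ is correct at $a$, and is eventually constant if $a\notin I$. If $\omega$ is wrong at $a$, the square root of the factor after $n$ plays has expectation $\varrho^n$ with $\varrho<1$. This is summable, so the factor tends to zero almost surely as $n\to\infty$.

(ii) The value of starting with $a$ is a supremum of linear functions of $\pi$ with uniformly bounded coefficients. It is therefore continuous, which gives closedness. Under the second hypothesis, playing $a$ leaves the belief unchanged. The value at $\pi$ is then the expected flow payoff of $a$ divided by $1-\delta$. This is at least the value of playing any other action forever. ∎

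For $\epsilon\in(0,1]$, let $\theta^\epsilon$ have the same parameters and prior as $\theta$, with predictions $(1-\epsilon)q^\theta+\epsilon q^*$. All predictions of $\theta^1$ equal the truth.

**Lemma 2.** *If $\theta$ persists against $\theta^\epsilon$, then it has a p-absorbing SCE.*

*Proof.* By the inequality of arithmetic and geometric means,

$$L_t^{\theta^\epsilon}\ge\sum_\omega\pi_0(\omega)(L_t^\omega)^{1-\epsilon}\ge L_t^\theta\,\big(\max_\omega L_t^\omega\big)^{-\epsilon}.$$

If $\Omega_I^\theta=\emptyset$, the Bayes factor diverges by Lemma 1(i), and $m_t$ cannot converge to $\theta$. So there are a set $B$ with $\Omega_B^\theta\ne\emptyset$ and a date $T$ such that, with positive probability, $I=B$ and both $m_t=\theta$ and $a_t\in B$ for all $t\ge T$.

On this event the posterior almost surely converges to a belief on $\Omega_B^\theta$. By Lemma 1(ii), each $a\in B$ is optimal, and then myopically optimal, at that belief. Thus the uniform strategy on $B$ is an SCE.

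From date $T$ on this event, the agent acts as a dogmatic modeler with the full-support prior $\pi_T$. For some value of $\pi_T$, that modeler therefore stays in $B$ with positive probability. ∎

**Lemma 3.** *Let $\sigma$ be a p-absorbing SCE. There are a nonempty $B\subseteq\operatorname{supp}\sigma$ and an optimal policy with the following property. For every $\gamma\in(0,1)$ there is a full-support prior such that:*

*(i) $\pi_0(\Omega_B^\theta)\ge1-\gamma$, and a dogmatic modeler always plays in $B$ with probability at least $1-\gamma$;*

*(ii) if, under every action rule with values in $B$, all competitors' likelihood ratios stay at or below $\alpha(1-\gamma)$ forever with probability at least $p$, then the switcher never switches with probability at least $p-\gamma$.*

*Proof.* Take the prior and policy that make $\sigma$ p-absorbing. For some $B\subseteq\operatorname{supp}\sigma$ and some $T$, the event $E=\{I=B,\ a_t\in B\text{ for all }t\ge T\}$ has positive probability. The set $\Omega_B^\theta$ contains $\Omega^\theta_{\operatorname{supp}\sigma}$ and so is nonempty. Hence $\pi_t(\Omega_B^\theta)\to1$ almost surely on $E$.

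Let $g(\pi)$ be the probability of always playing in $B$ from prior $\pi$. For $t\ge T$, $g(\pi_t)$ is at least the conditional probability of $E$ given the history. By Lévy's zero-one law, this tends to one almost surely on $E$. A sufficiently late posterior on such a path serves as the prior in (i).

For (ii), consider the rule that follows the dogmatic modeler until she first leaves $B$, and plays a fixed element of $B$ from then on. With probability at least $p-\gamma$, she never leaves $B$ and the competitors obey the bound. On this event $L_t^\theta\ge\pi_0(\Omega_B^\theta)\ge1-\gamma$, so no Bayes factor exceeds $\alpha$. By induction on $t$, the switcher has the same history and never switches. ∎

## A.2 A Barrier Function

**Lemma 4.** *Fix $d\ge1$ and $\beta_0>1$. There is $C$ such that, for any finitely supported probability measures $\mu_1,\dots,\mu_K$ on $\mathbb R^d$, there is a continuous $G:\mathbb R_+^d\times\mathbb R^d\to[0,1]$ satisfying:*

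*(i) $G(0,0)\ge e^{-CK}$;*

*(ii) if $G(s,z)>0$, then $\int\prod_{i=1}^d\max\{1,e^{h_iz_i-h_i^2s_i/2}\}\,\mu_k(dh)\le\beta_0$ for every $k$;*

*(iii) $\mathbb E\,G(s+\tau e_j,\,z+\xi e_j)\ge G(s,z)$ for every coordinate vector $e_j$, every $\tau>0$, and $\xi\sim N(0,\tau)$.*

*Proof.* Choose $\eta>0$ with $(1+\eta)^d<\beta_0$ and put $R=2+1/(2\eta)$. Then choose $\epsilon>0$ with $(1+\eta)^d(1+Rd\epsilon)\le\beta_0$. Define

$$D_i=e^{-h_i^2s_i/2},\qquad \phi_i=(\cosh(h_iz_i)-1)D_i,\qquad W_i=\prod_{j\ne i}\big(1+R(\phi_j+D_j)\big),$$

$$\Phi_{k,i}=\int\phi_iW_i\,d\mu_k,\qquad \Psi_{k,i}=\int D_iW_i\,d\mu_k,$$

$$F_{k,i}=\Big(1-\frac{\Phi_{k,i}}{\epsilon}\Big)_+^3\,e^{-3\Psi_{k,i}/\epsilon},\qquad G=\prod_{k,i}F_{k,i}.$$

*Part (i).* At the origin $\Phi_{k,i}=0$ and $\Psi_{k,i}=(1+R)^{d-1}$. So (i) holds with $C=3d(1+R)^{d-1}/\epsilon$.

*Part (ii).* With $c=\cosh x-1$, we have

$$e^{|x|}-1=c+\sqrt{c^2+2c}\le2c+\sqrt{2c}\le\eta+Rc.$$

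Since $D_i\le1$, this gives

$$\max\{1,e^{h_iz_i}D_i\}\le1+(e^{|h_iz_i|}-1)D_i\le(1+\eta)(1+R\phi_i).$$

Telescoping shows that $\prod_i(1+R\phi_i)\le1+R\sum_i\phi_iW_i$. If $G>0$, every $\Phi_{k,i}$ is below $\epsilon$. Integrating against $\mu_k$ proves (ii).

*Part (iii).* Let $\mathcal L_j=\partial_{s_j}+\frac12\partial_{z_j}^2$. The function $G$ is bounded and $C^2$, so by Itô's formula it suffices to prove $\mathcal L_jG\ge0$. The product rule is

$$\mathcal L_j(F\tilde F)=F\,\mathcal L_j\tilde F+\tilde F\,\mathcal L_jF+\partial_{z_j}F\,\partial_{z_j}\tilde F.$$

Hence the family of nonnegative $C^2$ functions satisfying $\mathcal L_jF\ge0$ and $z_j\,\partial_{z_j}F\le0$, and even in $z_j$, is closed under products. Both $\Phi_{k,i}$ and $\Psi_{k,i}$ are even in $z_j$ and nondecreasing in $|z_j|$. It remains only to check that $\mathcal L_jF_{k,i}\ge0$. Drop the subscripts $k,i$, and note that $\mathcal L_j(\phi_j+D_j)=0$.

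If $j\ne i$, then $\mathcal L_j\Phi=\mathcal L_j\Psi=0$. The two factors of $F$ are convex nonincreasing functions of $\Phi$ and $\Psi$. Each belongs to the family just described, and so does $F$.

If $j=i$, then $\Psi$ does not depend on $z_i$. Put

$$v=-\partial_{s_i}\Psi=\tfrac12\int h_i^2D_iW_i\,d\mu_k\ge0.$$

Since $\mathcal L_i(\Phi+\Psi)=0$, we have $\mathcal L_i\Phi=v$. Write $\Phi'=\partial_{z_i}\Phi$, so that $z_i\Phi'=\int h_iz_i\sinh(h_iz_i)D_iW_i\,d\mu_k$. The inequalities $x\sinh x\ge2(\cosh x-1)$ and $x\sinh x\ge x^2$ give

$$z_i\Phi'\ge2\Phi\qquad\text{and}\qquad z_i\Phi'\ge2z_i^2v.$$

Multiplying them yields $(\Phi')^2\ge4\Phi v$. This also holds at $z_i=0$, where $\Phi=0$.

Let $w=1-\Phi/\epsilon\le1$. If $w\le0$, then $\mathcal L_iF=0$. If $w>0$, then

$$e^{3\Psi/\epsilon}\mathcal L_iF=\frac{3vw^3}{\epsilon}-\frac{3vw^2}{\epsilon}+\frac{3w(\Phi')^2}{\epsilon^2}\ \ge\ \frac{3vw}{\epsilon}(1-w)(4-w)\ \ge\ 0.\qquad∎$$

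## A.3 Early and Late Observations

Fix an action and drop its subscript. Choose $\rho,c>0$ with $c\rho\le1/4$ such that the ball $\{|h|\le\rho\}$ lies in $H$ and, on that ball,

$$\big|\psi(h)-|h|^2/2\big|\le c|h|^3.\tag{1}$$

Then $\psi(h)\ge|h|^2/4$ on the ball. By convexity, $\psi(h)\ge\rho|h|/4$ outside it. Consequently,

$$|S_n|<\rho n/4\ \text{ and }\ \ell_n(h)\ge1\quad\Longrightarrow\quad|h|\le4|S_n|/n<\rho.\tag{2}$$

For fixed $r>0$ and all large $n$, it follows that

$$|S_n|\ge r\sqrt n\ \Rightarrow\ \ln\Lambda_n\ge\frac{r^2}2-\frac{cr^3}{\sqrt n},\qquad |S_n|\le r\sqrt n\ \Rightarrow\ \ln\Lambda_n\le\frac{r^2}2+\frac{64cr^3}{\sqrt n}.\tag{3}$$

For the first implication, take $h=rS_n/(|S_n|\sqrt n)$ in (1). For the second, combine (1) and (2).

**Lemma 5.** *If $b>\kappa(a)$, there is $C$ such that $\mathbb P(\max_{n\le T}\Lambda_n\le b)\ge T^{-C}$ for all $T\ge2$.*

*Proof.* Choose $b_0$ and $0<r<r'\le\sqrt2\,r$ with $\kappa(a)<b_0<e^{r^2/2}<e^{r'^2/2}<b$. By (3) and Donsker's theorem, there are $n_0$ and $p>0$ such that for all $n\ge n_0$:

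- $\Lambda_n\le b_0$ implies $|S_n|\le r\sqrt n$;
- $|S_n|\le r'\sqrt n$ implies $\Lambda_n\le b$;
- $\mathbb P\big(\max_{m\le n}|S_m|\le(r'-r)\sqrt n\big)\ge p$.

The event $\{\max_{n\le n_0}\Lambda_n\le b_0\}$ has positive probability and implies $|S_{n_0}|\le r\sqrt{n_0}$.

Suppose $|S_n|\le r\sqrt n$ for some $n\geq n_0$. With conditional probability at least $p$, we have $|S_m|\le r'\sqrt n$ for all $m\in[n,2n]$. Then $\Lambda_m\le b$ on this interval and $|S_{2n}|\le r\sqrt{2n}$. Repeating this at most $\lceil\log_2T\rceil$ times proves the claim. ∎

Given $T$, divide the observations after the $T$-th into consecutive *blocks* of lengths $1,3,5,\dots$. Observation $T+m$ lies in block $J(m)=\lceil\sqrt m\rceil$.

By Bonis's theorem, on an enlarged probability space we can attach to block $j$ a centered normal vector $\xi_j$ with covariance $2j-1$ times the identity. It differs from the block's sum of $X$ by at most $C$ in $L^2$. We can do this so that the pairs (block $j$, $\xi_j$) are independent of each other and of the first $T$ observations. Let $Z_j=\xi_1+\dots+\xi_j$ and $Z_0=0$.

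**Lemma 6.** *Fix $b\ge1$ and $\eta>0$. There is $C$ such that for every $p\in(0,1)$ there are an integer $T\in[2,Cp^{-15}]$ and an event $E'$ with the following properties. The event $E'$ is determined by the blocks and their attached vectors, and $\mathbb P(E')\ge1-p$. On $E'\cap\{\Lambda_T\le b\}$, for all $m\ge0$ and $h\in H$,*

$$\ell_{T+m}(h)\le(1+\eta)\,b\,\max\big\{1,\ e^{h\cdot Z_{J(m)}-|h|^2J(m)^2/2}\big\}.\tag{4}$$

*Proof.* Put $S'_m=S_{T+m}-S_T$ and

$$U=\sup_{m\ge1}\max\big\{m^{-0.6}|S'_m|,\ m^{-0.3}|S'_m-Z_{J(m)}|\big\}.$$

The law of $U$ does not depend on $T$. I first show that $\mathbb EU^2<\infty$.

If a martingale satisfies $\mathbb E|Y_n|^2\le Cn$, then Doob's inequality on dyadic intervals gives

$$\mathbb E\sup_{n\geq1} n^{-1.2}|Y_n|^2\le C\sum_i2^{-0.2i}<\infty.$$

This applies to $S'_m$ and to $S'_{j^2}-Z_j$. Next, let $O_j$ be the maximum of $|S'_{j^2}-S'_m|$ over $m$ with $J(m)=j$. Since $X$ has all moments, the Doob and Marcinkiewicz–Zygmund inequalities give $\mathbb EO_j^{20}\le Cj^{10}$. Hence $\mathbb E\sup_j(j^{-0.6}O_j)^{20}\le C\sum_jj^{-2}<\infty$. Because $J(m)^{0.6}\le2m^{0.3}$, these bounds imply $\mathbb EU^2<\infty$.

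Let $x=\max\{1,(\mathbb EU^2/p)^{1/2}\}$ and $E'=\{U\le x\}$, so that $\mathbb P(E')\ge1-p$. Take $T=\lceil C_0x^{30}\rceil$, where $C_0$ is large and independent of $p$.

Work on $E'\cap\{\Lambda_T\le b\}$, and write $n=T+m$ and $J=J(m)$. By (3), $|S_T|\le C\sqrt T$. Therefore $|S_n|\le Cxn^{0.6}$, which is below $\rho n/4$ when $C_0$ is large.

If $\ell_n(h)<1$, then (4) is trivial. Otherwise (2) gives $|h|\le Cxn^{-0.4}$ and $|h|<\rho$. Using (1) and $0\le J^2-m\le2\sqrt m$,

$$\begin{aligned}\ln\frac{\ell_n(h)}{\ell_T(h)}-\Big(h\cdot Z_J-\frac{|h|^2J^2}{2}\Big)&\le|h|\,xn^{0.3}+|h|^2\sqrt n+cn|h|^3\\&\le Cx^3n^{-0.1}\le CC_0^{-0.1}.\end{aligned}$$

For large $C_0$ this is at most $\ln(1+\eta)$. Since $\ell_T(h)\le b$, inequality (4) follows. ∎

# B Proofs of Results

## B.1 Proof of Proposition 1

(i) Write $p_y=q^*(y|a)$. If the first $n$ outcomes have counts $N$, then

$$\ln\Lambda_{a,n}=\sum_yN_y\ln(N_y/p_y)-n\ln n.$$

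Every sample is subject to the minimum in the statement, so $\kappa(a)$ is at least the displayed supremum.

For each $y$, the increments of $m\mapsto m\ln(m/p_y)$ on $\mathbb Z_+$ increase to infinity. List the increments of all outcomes in nondecreasing order, and record the outcome to which each belongs. The first $n$ entries of this sequence minimize $\Lambda_{a,n}$, simultaneously for every $n$. Each finite initial segment has positive probability, which proves the formula.

For the upper bound, let $g(m,x)=m\ln(m/x)-m+x\ge0$. Write the $n$-th increment in the list as $1+\ln s$. Each count $N_y$ then minimizes $g(\cdot,sp_y)$ over $\mathbb Z_+$, and

$$\ln\Lambda_{a,n}=\sum_yg(N_y,sp_y)-g(n,s)\le\sum_y\min_{m\in\mathbb Z_+}g(m,sp_y).$$

Each minimum is at most $1/e$:

- for $x\le1/e$, $g(0,x)=x$;
- for $1/e\le x\le1$, $g(1,x)\le g(1,1/e)=1/e$;
- for $x\ge1$, the integer $m$ nearest to $x$ gives $g(m,x)\le(m-x)^2/x\le1/4$.

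In the uniform case, let $n$ be the integer nearest to $M/e$. Every sample has

$$\ln\Lambda_{a,n}\ge n\ln(M/n)=M/e-g(n,M/e)\ge M/e-e/(4M).$$

For a fair coin, $\Lambda_{a,1}=2$ always. Along the alternating sequence, $\Lambda_{a,n}=1$ for even $n$. For odd $n$, the bound $\ln x\le x-1$ gives $\ln\Lambda_{a,n}\le1/n$. Thus $\kappa(a)=2$.

(ii) Here $\Lambda_{a,n}=e^{|S_{a,n}|^2/(2n)}$. For each $T$, the sums $S_{a,1},\dots,S_{a,T}$ are all arbitrarily close to zero with positive probability. ∎

## B.2 Proof of Proposition 2

Choose $b_a>\kappa(a)$, $\beta_0>1$, and $\eta>0$ with $\beta_0\prod_{a\in B}(1+\eta)b_a\le\beta$. Let $d=\sum_{a\in B}d_a$. The prior of $\theta^k$ induces a finitely supported distribution $\mu_k$ of the vector $(h_a)_{a\in B}\in\mathbb R^d$, and

$$L_t^{\theta^k}=\int\prod_{a\in B}\ell_{a,n_a(t)}(h_a)\,d\mu_k.$$

Take $G$ from Lemma 4, and let $p=e^{-CK}$ be the bound in part (i) of that lemma.

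Apply Lemma 6 independently to each $a\in B$, with $b=b_a$ and error probability $p/(2|B|)$. This gives integers $T_a\le e^{CK}$ and an event $E'$, the intersection of the events in that lemma, with $\mathbb P(E')\geq1-p/2$.

Let $\mathcal G_0$ be generated by the first $T_a$ observations of each action $a\in B$. The event $E'$ is independent of $\mathcal G_0$. By Lemma 5, the event

$$E=\big\{\max_{n\le T_a}\Lambda_{a,n}\le b_a\text{ for all }a\in B\big\}\in\mathcal G_0$$

has probability at least $\prod_aT_a^{-C}\ge e^{-CK}$.

Say that a block is *opened* when the agent uses its first observation. Let $\mathcal G_t$ be generated by $\mathcal G_0$ and by all blocks opened before period $t$, together with their attached Gaussian vectors. This contains everything the agent has seen. So $\mathcal G_t$ determines $a_t$ and which block, if any, is opened in period $t$. Given $\mathcal G_t$, that block and its attached vector have their unconditional law.

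The number of blocks of action $a$ opened before period $t$ is $j_a(t)=J((n_a(t)-T_a)_+)$. Let $G_t$ be the value of $G$ when, for each $a$, the $z$-coordinates belonging to $a$ equal $Z_{a,j_a(t)}$ and the $s$-coordinates belonging to $a$ equal $j_a(t)^2$.

Opening block $j$ of action $a$ adds $2j-1$ to each of its $s$-coordinates. It adds independent $N(0,2j-1)$ variables to its $z$-coordinates. Applying Lemma 4(iii) one coordinate at a time shows that $G_t$ is a $\mathcal G_t$-submartingale.

Let $\tau$ be the first time at which $G_t=0$. Since $0\le G\le1$,

$$\mathbb P(\tau>t\mid\mathcal G_0)\ge\mathbb E[G_{t\wedge\tau}\mid\mathcal G_0]\ge G(0,0)\geq p\qquad\text{for all }t.$$

Therefore

$$\mathbb P(E\cap E'\cap\{\tau=\infty\})\ge\mathbb P(E)\,p/2\ge e^{-CK}.$$

On this event, for every $a\in B$, $t$, and $h_a\in H_a$,

$$\ell_{a,n_a(t)}(h_a)\le(1+\eta)b_a\prod_i\max\{1,e^{h_iz_i-h_i^2s_i/2}\},$$

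where $i$ runs over the coordinates of $a$ and $(s,z)$ is the state at time $t$. This follows from $E$ if $n_a(t)\le T_a$, and from (4) otherwise. Multiply over $a$, integrate against $\mu_k$, and apply Lemma 4(ii). The result is $L_t^{\theta^k}\le\beta$ for all $t$ and $k$. ∎

## B.3 Proof of Theorem 1

(i) Take $B\subseteq\operatorname{supp}\sigma$ from Lemma 3. Since every index is at least one, $\kappa(B)<\alpha$. Fix $\beta\in(\kappa(B),\alpha)$, and let $p=e^{-CK}$ be the bound in Proposition 2.

Apply Lemma 3 with $\gamma=\min\{p/2,\,1-\beta/\alpha\}$. The resulting prior does not depend on the competitors. Against any $K$ or fewer of them, the agent never switches with probability at least $p/2$.

(ii) The truth belongs to $\mathcal C$, so necessity follows from Lemma 2 with $\epsilon=1$. If $\alpha>\bar\kappa$, sufficiency follows from (i).

If $\alpha>K$, use Ba's argument. For $\beta\in(K,\alpha)$, Ville's inequality keeps all $K$ likelihood ratios at or below $\beta$ with probability at least $p=1-K/\beta>0$. Lemma 3 then applies as above. ∎

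## B.4 Proof of Theorem 2

The lower bound was proved in B.3.

The remaining negative results use the following device. The *guards* of $\theta$ are the $|\Omega^\theta|$ single-parameter models formed from its predictions. We always have $L_t^\theta\le\max_\omega L_t^\omega$, and ties go to competitors. So when the guards are present, the agent never returns to $\theta$ after a switch. Persistence then means never switching, and on that event the history is that of the dogmatic modeler.

Fix a prior and policy for $\theta\in\mathcal C$. Let $J=\lfloor(K-|\Omega^\theta|-1)/|\mathcal A|\rfloor$, which is positive for large $K$, and let $N$ be a large integer. For each action $a$ and each $j\le J$, put $h_j=N^{-j/2}e_1$. Form $\theta^{a,j}$ from $\theta$ by replacing every prediction at $a$ with $f_{a,h_j}$, keeping the prior. Let the competitors be these models, the guards, and the truth. Then

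$$L_t^{\theta^{a,j}}/L_t^\theta\ge\pi_t(\Omega^\theta_{\{a\}})\,\ell_{a,n_a(t)}(h_j).\tag{5}$$

If the agent never switches, then $L^\theta_t\ge1/\alpha$ for all $t$. By Lemma 1, almost surely on this event, some action $a$ is played infinitely often and $\pi_t(\Omega^\theta_{\{a\}})\to1$.

Let $D_{a,N}$ be the event that, for the dogmatic modeler, $\pi_t(\Omega^\theta_{\{a\}})\to1$ but $\pi_t(\Omega^\theta_{\{a\}})<1/2$ for some $t\ge N$. Its probability tends to zero as $N\to\infty$. By (5), the probability of persistence is at most

$$\sum_a\Big[\mathbb P(D_{a,N})+\mathbb P\big(\ell_{a,N^j}(h_j)\le2\alpha\text{ for all }j\le J\big)\Big].$$

Now $\ln\ell_{a,N^j}(h_j)=N^{-j/2}e_1\cdot S_{a,N^j}-\frac12+o(1)$. The terms $N^{-j/2}S_{a,N^{j-1}}$ vanish in probability, and the increments $S_{a,N^j}-S_{a,N^{j-1}}$ are independent. So these $J$ log-likelihoods converge jointly to independent $N(-\frac12,1)$ variables.

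Letting $N\to\infty$ gives $V_K(\theta)\le|\mathcal A|\varrho^J$, where $\varrho=\mathbb P(N(0,1)\le\frac12+\ln2\alpha)<1$. ∎

## B.5 Proof of Theorem 3

Necessity follows from Lemma 2, because $\theta^\epsilon$ is an $\epsilon$-neighbor of $\theta$.

For sufficiency, take $B$ from Lemma 3, and choose $\beta>1$ and $\eta>0$ with $\beta+\eta<\alpha$. Let $\mathcal C_\rho$ be the subclass of $\Theta$ in which each $H_a$ is the ball of radius $\rho$.

For each $a$, build a sequence of outcomes by always appending some $y$ whose current count satisfies $N_y\le nq^*(y|a)$. The deviations $N_y-nq^*(y|a)$ never exceed one and sum to zero. They are therefore bounded, and so is $S_{a,n}$. Since $\psi_a\ge0$, we have $\Lambda_{a,n}\le e^{C\rho}$ along this sequence.

Hence $\kappa(B)<\beta$ in $\mathcal C_\rho$ for some small $\rho$. Let $p>0$ be the corresponding bound from Proposition 2. Choose $\gamma\in(0,1/3)$ with

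$$\gamma(1+3K/\eta)\le p/2\qquad\text{and}\qquad\beta+\eta\le\alpha(1-\gamma),$$

and take the prior from Lemma 3. Finally choose $\epsilon\le\gamma$ so small that every distribution within $2\epsilon$ of $Q^*(\cdot|a)$ has the form $f_{a,h}$ with $|h|\le\rho$.

Call a prediction *near* if it has this form at every $a\in B$. By the Prokhorov bound, an $\epsilon$-neighbor puts prior weight at least $1-\gamma-2\epsilon\ge1-3\gamma$ on near predictions. Split its likelihood ratio into the near part and the remainder, and consider any action rule with values in $B$.

Predictions outside $B$ are irrelevant, so Proposition 2 applies to the normalized near parts. It keeps all near parts at or below $\beta$ with probability at least $p$. By Ville's inequality, each remainder ever exceeds $\eta$ with probability at most $3\gamma/\eta$. By Lemma 3(ii), the agent never switches with probability at least $p-3K\gamma/\eta-\gamma\ge p/2$. ∎

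## B.6 Proof of Proposition 3

Fix a prior and policy. Let $f$ be $\theta$'s predictive density for the first outcome, and put $J=\lfloor\alpha\rfloor+1$. The predictive law is atomless, so $\mathcal Y$ splits into sets $Y_1,\dots,Y_J$, each of predictive probability $1/J$.

Let competitor $j$ predict $f\cdot(\eta+(1-\eta)J\mathbf 1_{Y_j})$ at the first action and the truth elsewhere. Choose $\eta>0$ with $\eta+(1-\eta)J>\alpha$. Whatever the first outcome, some competitor triggers a switch. Adding the guards makes the switch permanent. ∎

## B.7 Proof of Theorem 4

By Lemma 1(ii) and regularity, the policy plays $a(\omega)$ at all beliefs close to the point mass on $\omega$.

**Sufficiency.** Take a history satisfying (a) and (b), with limit parameter $\omega$, and let $a=a(\omega)$. Choose $\zeta>0$ such that the policy plays $a$ whenever $\pi(\omega)\ge1-\zeta$. From some date $t_1$, the history uses only $a$. From then on, the quantities

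$$\bar L=\pi_0(\omega)L_t^\omega\qquad\text{and}\qquad\Lambda^-=\prod_{b\ne a}\Lambda_{b,n_b(t)}$$

are constant, and $L_t^\theta=\bar L/\pi_t(\omega)\to\bar L$.

By (b), $\Lambda_{a,n}$ is bounded along the history. Pinsker's inequality gives

$$\ln\Lambda_{a,n}\ge\frac{\|N-nq^*(\cdot|a)\|_1^2}{2n},\tag{6}$$

where $N$ is the vector of counts. So the empirical distribution at $a$ converges to the truth. It follows that $L_t(q)\to0$ exponentially for every prediction $q$ that is wrong at $a$. By regularity, $L_t^\theta=\bar L+O(e^{-ct})$ for some $c>0$.

The vector $N-nq^*(\cdot|a)$ moves by an amount bounded away from zero at every step. By (6), there is $c'>0$ with $\Lambda_{a,n}\ge1+c'/n$ infinitely often. Thus (b) gives $\Lambda^-(1+c'/t)\le\alpha\bar L+O(e^{-ct})$ infinitely often. This forces $\Lambda^-<\alpha\bar L$. Choose $\eta>0$ with $\Lambda^-+\eta\le\alpha\bar L$ and $\eta\le\zeta\bar L$.

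Given finitely many competitors, let $R_t$ be the sum of $L_t(q)$ over all predictions of $\theta$ and of the competitors that are wrong at $a$. Choose $T\ge t_1$ with $R_T\le\eta/2$ along the history. The first $T$ periods of the history have positive probability, and by (b) they trigger no switch.

If $a$ is played from then on, Ville's inequality keeps $R_t\le\eta$ forever with conditional probability at least $1/2$. On that event, every competitor's likelihood ratio is at most $\Lambda^-+\eta\le\alpha L_t^\theta$. Also $1-\pi_t(\omega)\le R_t/\bar L\le\zeta$. By induction, the agent does keep playing $a$ and never switches.

**Necessity.** Let $\Delta>0$ be a lower bound on the $\ell_1$-distance between the predictions of distinct parameters at every action. Let $N_{a,y}(t)$ count the occurrences of $(a,y)$ before period $t$, and set

$$e_t(\omega)=\frac1t\sum_{a,y}\big|N_{a,y}(t)-n_a(t)q^\theta(y|a,\omega)\big|.$$

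For $\omega\ne\omega'$,

$$e_t(\omega)+e_t(\omega')\ge\Delta,\qquad|e_{t+1}(\omega)-e_t(\omega)|\le\frac4t,\qquad\ln\frac{\Lambda_t}{L_t^\omega}\ge\frac{t\,e_t(\omega)^2}{2}.\tag{7}$$

The last inequality follows from those of Pinsker and Jensen.

Put $\zeta=\Delta^2/64$. As $q$ ranges over positive distributions, the open sets $\{r:r_y<e^\zeta q_y\text{ for all }y\}$ cover the simplex. By compactness, there is a finite set $F$ of predictions with $\max_{q\in F}L_t(q)\ge e^{-\zeta t}\Lambda_t$ on every history.

Fix $T$. For each of the finitely many histories of length $t\le T$ with $\Lambda_t>\alpha L_t^\theta$, pick a prediction with $L_t(q)>\alpha L_t^\theta$. Let the competitors be these predictions and those in $F$, each as a single-parameter model, together with the truth and the guards. By hypothesis, the agent never switches with positive probability.

On any path without a switch, (b) holds up to $T$. Moreover $\alpha\max_\omega L_t^\omega\ge e^{-\zeta t}\Lambda_t$ for all $t$. Fix an integer $t_0>\max\{64\ln\alpha/\Delta^2,\ 8/\Delta\}$, which does not depend on $T$. By the last inequality in (7), at each $t\ge t_0$ some parameter has $e_t\le\Delta/4$. By the first two inequalities, it is the same parameter at all such dates. Call it $\omega_T$.

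Since the truth is a competitor, $\Omega_I^\theta$ is nonempty on almost every such path. By regularity it is a singleton $\{\omega^*\}$. The posterior converges to the point mass on $\omega^*$, so $I=\{a(\omega^*)\}$ and $\omega^*$ is self-confirming. The law of large numbers gives $e_t(\omega^*)\to0$, so $\omega^*=\omega_T$.

Choose one such path for each $T$. Along a subsequence, $\omega_T$ equals a fixed self-confirming $\omega$ and each coordinate of the path is eventually constant. The limiting history follows $\theta$'s policy and satisfies (b) for all $t$. It also has $e_t(\omega)\le\Delta/4$ for $t\ge t_0$. For $\omega'\ne\omega$, (7) and (b) give

$$\pi_t(\omega')\le\alpha L_t^{\omega'}/\Lambda_t\le\alpha e^{-9\Delta^2t/32}\to0,$$

which is (a). ∎

## B.8 Proof of Corollary 3

Since true expected payoffs are distinct, every SCE is pure. Let $a$ be its action and let $b\ne a$. Then $\bar u(a)$ is at least the expectation of $u(b,\cdot)$ under some full-support distribution.

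If $u(b,\cdot)$ is nonconstant, that expectation exceeds $\min_yu(b,y)$. If it is constant, it equals $\bar u(b)\ne\bar u(a)$. In both cases $\bar u(a)>\min_yu(b,y)$, so $a\in\mathcal A^\circ$. The first claim now follows from Theorem 1(i) and Lemma 2.

For the second claim, take $a\in\mathcal A^\circ$ with $\kappa(a)>\alpha$. Let $\theta$ have one parameter. It is correct at $a$, and at each other action it puts probability close to one on the worst outcome. Then $a$ is uniquely optimal, so $\theta$ is regular and $a$ is a p-absorbing SCE.

Along any history generated by its policy, $L_t^\theta=1$. Since $\alpha<\kappa(a)$ and every finite sample has positive probability, each such history has $\Lambda_t>\alpha$ at some date. Condition (b) of Theorem 4 therefore fails. The model has only one prior and one optimal policy, so it is not $K$-robust for some $K$. ∎
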